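# Limits of Decomposition in Robust Combinatorial Optimization with Locally Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under locally budgeted uncertainty, the $n$ items of a combinatorial problem are split into $K$ regions with separate budgets. Goerigk and Lendl decompose the robust problem into $2^K$ nominal problems if the budgets limit the total cost increase, and into about $n^K$ if they limit the number of increased costs. They ask whether either bound can be improved.

For the second type of budget, we show that the robust $s$-$t$-min-cut problem is W[P]-complete in the parameter $K$. For every fixed $K$, its running time exponent $K+1$ is optimal, unless satisfiability of general circuits can be decided exponentially faster than by exhaustive search. This proviso cannot be avoided: improving the base of $2^K$ or the exponent of $n^K$ by a constant factor, for all polynomially solvable nominal problems, is equivalent to such an algorithm.

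Other problems allow savings when all budgets equal one. For shortest paths we obtain the exponent $K$ (for $K\ge3$), and $K-1$ for directed paths with zero nominal costs (for $K\ge 4$). Both are optimal under the analogous assumption for formulas. Representative selection is fixed-parameter tractable for parts of size two and bounded budgets, and W[1]-hard if either restriction is dropped.

## 1 Introduction

A nominal combinatorial problem with feasible set $\mathcal X\subseteq\{0,1\}^n$ asks for $\min_{x\in\mathcal X}c^tx$. If the costs are only known to lie in a set $\mathcal U$, the robust problem is
$$\min_{x\in\mathcal X}\ \max_{c\in\mathcal U}\ c^tx .$$
In the model of Bertsimas and Sim [3], item $i$ has a nominal cost $\underline c_i$ and a deviation $d_i$, and one budget limits the adversary. The robust problem then reduces to $n+1$ nominal problems. Poss [15] extended this approach to a constant number of knapsack constraints.

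Goerigk and Lendl [8] partition $[n]=\{1,\dots,n\}$ into regions $P_1,\dots,P_K$ with budgets $\Gamma_1,\dots,\Gamma_K$. They define two sets:
$$\mathcal U^{\rm vol}=\Big\{\underline c+\delta:\ 0\le\delta\le d,\ \sum_{i\in P_j}\delta_i\le\Gamma_j\ \ \forall j\in[K]\Big\},$$
$$\mathcal U^{\rm card}=\Big\{(\underline c_i+d_iz_i)_{i\in[n]}:\ z\in[0,1]^n,\ \sum_{i\in P_j}z_i\le\Gamma_j\ \ \forall j\in[K]\Big\}.$$
We speak of *volume budgets* and *cardinality budgets*. Cardinality budgets with all $\Gamma_j=1$ are called *unit budgets*.

For volume budgets, [8] shows that $2^K$ nominal problems suffice, and asks whether the base 2 can be lowered for all problems at once. For cardinality budgets, the count grows to about $n^K$, and [8] asks whether this case is fixed-parameter tractable (FPT) or W[1]-hard. We know of no earlier answer. A parameterized analysis of budgeted uncertainty has recently been given for scheduling [9].

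The running time bounds of [8] rest on the exponential time hypothesis and its strong form. Refutations of these hypotheses have since been announced for clauses of fixed width (see [12]), so we do not use them. Instead we reduce from Circuit-SAT and Formula-SAT, the satisfiability problems for unrestricted Boolean circuits and formulas, in the spirit of [1]. We call such a problem *improvable* if, for some $\delta>0$, instances with $v$ variables and size $m\ge v$ can be decided in time $2^{(1-\delta)v}m^{O(1)}$.

Our results are organized as follows. Section 2.1 recalls the decomposition, and Section 2.2 treats constant $K$. Unless Circuit-SAT is improvable, solving all $n^K$ cut problems from scratch gives the optimal exponent for the $s$-$t$-min-cut problem, even with unit budgets (Theorem 1). This includes the classic case $K=1$. It follows that general improvements of $2^K$ and of $n^K$ are equivalent to each other and to improving Circuit-SAT (Theorem 2). For shortest paths with unit budgets and $K\ge3$ we save a factor of almost $n$, and no larger power can be saved unless Formula-SAT is improvable (Theorems 3 and 4). Theorems 5 and 6 concern zero nominal costs and representative selection. In Section 2.3, $K$ is a parameter. We answer the question of [8] by proving W[1]-hardness and stronger statements (Theorems 7 and 8), and we give an FPT algorithm for representative selection with parts of size two and bounded budgets (Theorem 9). Section 3 lists the remaining gaps.

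## 2 Theoretical Results

### 2.1 A Threshold Formulation

Budgets are cardinality budgets unless stated otherwise. All data are nonnegative integers with at most $B$ bits, regions are nonempty, graphs may have parallel edges, and algorithms are deterministic. The notation $O^*$ hides a polynomial in the input length whose degree does not depend on $K$. We write $[y]_+=\max\{y,0\}$, and $\mathbb 1(\cdot)$ for an indicator. An item with $d_i=0$ is *certain*; our constructions place such items in $P_1$.

The next lemma applies the argument of [3] to each region, as in [8].

**Lemma 1.** *For $j\in[K]$, let $D_j$ be a finite set of nonnegative numbers that contains $0$ and all deviations in $P_j$. The robust optimum is the minimum over $\pi\in D_1\times\dots\times D_K$ of*
$$F(\pi)=\sum_{j\in[K]}\Gamma_j\pi_j+\min_{x\in\mathcal X}\sum_{j\in[K]}\sum_{i\in P_j}\big(\underline c_i+[d_i-\pi_j]_+\big)x_i. \tag{1}$$
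*In some optimal pair $(\pi,x)$, at most $\Gamma_j$ selected items of each $P_j$ have $d_i>\pi_j$.*

*Call $i\in P_j$ available if $d_i\le\pi_j$. For unit budgets, the robust optimum is also the minimum of*
$$\sum_{j\in[K]}\pi_j+\min\{\underline c^tx:\ x\in\mathcal X\text{ uses only available items}\}. \tag{2}$$

*Proof.* Fix $x$. In region $j$, the adversary gains the sum of the $\Gamma_j$ largest selected deviations. For every $\pi_j\ge0$, this is at most $\Gamma_j\pi_j+\sum_{i\in P_j}[d_i-\pi_j]_+x_i$. Equality holds if $\pi_j$ is the $(\Gamma_j+1)$-st largest selected deviation, or $0$ if there is none. For $\Gamma_j=1$, the gain is the least $\pi_j\ge0$ that makes all selected items of $P_j$ available. ∎

Thus $\prod_j(|P_j|+1)\le(n+1)^K=O(n^K)$ nominal problems suffice.

### 2.2 Constant Number of Regions

#### 2.2.1 The $s$-$t$-Min-Cut Problem

We first show that a robust cut can evaluate any circuit on the thresholds. A *comparison circuit* takes a vector $\theta\in\{0,\dots,N-1\}^K$. Its inputs are the statements "$\theta_j\ge p$" for $j\in[K]$ and $p\in[N-1]$. Inputs and gates are called *wires*, and a *literal* is a wire or its negation. Each gate is the conjunction of two literals, and the output is a literal.

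The construction uses Rosenberg's penalty for a product [16] and the representation of quadratic functions by cuts [14]. Its weights decrease towards the output, as in the P-completeness proof for maximum flow [10].

**Lemma 2.** *From a comparison circuit with $S$ wires and depth $h$, one can construct an undirected robust $s$-$t$-min-cut instance with $K$ unit budgets and a number $\tau$, such that the optimum is at most $\tau$ if and only if the circuit accepts some $\theta$. The instance has $n=O(S)$ and $B=O(h+\log S)$, and the construction takes time $SB^{O(1)}$.*

*Proof.* Besides $s$ and $t$, create two nodes $g,\bar g$ for each wire, one for each of its literals. We describe a cut by giving value 1 to the nodes on the side of $s$ and value 0 to the others, and we use the same symbol for a node and its value. The values of $g$ and $\bar g$ need not be complementary. The nodes of the input "$\theta_j\ge p$" are called $y_{jp}$ and $\bar y_{jp}$.

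Consider a gate $g=a\wedge b$ with literal nodes $a,b$, and let $\bar a,\bar b$ be the nodes of the opposite literals. Put
$$E_g=2a(1-\bar b)+g(3-2a-2b)+(1-\bar g)(2\bar a+2\bar b-1).$$
Give each wire $g$ the weight $w_g=1+3\sum_{g'}w_{g'}$, where $g'$ runs with multiplicity over the gates that read $g$. Then $w_g$ is the sum of $3^{\text{length}}$ over all paths starting at $g$. At most $2^{h+1}$ paths end at any one wire, so $W=\max_g w_g\le 2S\cdot6^h$. With $o$ denoting the node of the output literal, let
$$E=(1-o)+\sum_{\text{gates }g}w_gE_g+W\sum_{j,p}(1-y_{jp}+\bar y_{jp}).$$

Every product of two variables in $E$ has a negative even coefficient. For binary values we have $-2\mu yy'=\mu|y-y'|-\mu y-\mu y'$, and $\mu|y-y'|$ is represented by an edge $\{y,y'\}$ of cost $\mu$. Up to a constant, a linear term $\mu y$ is represented by an edge $\{y,t\}$ of cost $\mu$ if $\mu\ge0$, and by an edge $\{s,y\}$ of cost $-\mu$ otherwise. This gives $O(S)$ certain edges for which every cut has nominal cost $E+\kappa$, with a known constant $\kappa$.

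Finally, add to region $P_j$ the edges $\{y_{jp},t\}$ and $\{s,\bar y_{jp}\}$ for all $p\in[N-1]$. Both have nominal cost 0 and deviation $2Wp$. Set $\tau=\kappa+2WK(N-1)$.

Given a cut, let $\theta_j$ be the largest $p$ with $y_{jp}=1$ or $\bar y_{jp}=0$, and let $\theta_j=0$ if there is none. Call a wire *wrong* if one of its two nodes differs from the value of the corresponding literal at $\theta$.

*Claim:* The robust value of the cut is at least $\tau+(1-o)+\#\{\text{wrong wires}\}$. Equality holds if no wire is wrong.

*Proof of Claim:* The adversary gains $2W\theta_j$ in region $j$. Each input with $p>\theta_j$ is correct and contributes $2W$ to $E$. These terms and $\kappa$ add up to $\tau$. An input with $p\le\theta_j$ contributes 0 if it is correct, and at least $W$ otherwise.

If both wires read by a gate $g$ are correct, then $E_g=\psi(g)+\psi(1-\bar g)$, where $\psi(z)=ab+z(3-2a-2b)$. We have $\psi(z)=0$ for $z=ab$, and $\psi(z)\ge1$ otherwise. In all cases $E_g\ge-2$. Hence
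$$E_g\ \ge\ \mathbb 1(g\text{ is wrong})-3\cdot\#\{\text{wrong wires read by }g\}.$$
Multiply by $w_g$, sum over the gates, and add the input terms. Each wrong wire $g$ receives a coefficient of at least $w_g-3\sum_{g'}w_{g'}=1$. If no wire is wrong, all $E_g$ vanish. ⋄

So a cut of robust value at most $\tau$ has no wrong wire and has $o=1$, and the circuit accepts its vector $\theta$. Conversely, if the circuit accepts $\theta$, the values of all literals at $\theta$ define a cut of robust value $\tau$. ∎

We now split the variables of a circuit into blocks, as in [13]. The thresholds guess $K$ blocks, and the cut itself searches through one more.

**Theorem 1.** *Fix $K\ge1$. The robust $s$-$t$-min-cut problem can be solved in time $n^{K+1+o(1)}B^{O(1)}$. Unless Circuit-SAT is improvable, it cannot be solved in time $n^{K+1-\varepsilon}B^{O(1)}$ for any $\varepsilon>0$, even on undirected graphs with unit budgets.*

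*Proof.* A maximum flow with $n$ edges and $B$-bit capacities can be computed in time $n^{1+o(1)}B^{O(1)}$ [4]. With Lemma 1, this gives the upper bound. For the lower bound we start from the following problem.

**Given:** A circuit $C$ of size $m$ with $v$ variables.

**Question:** Is $C$ satisfiable?

After adding at most $K$ variables, we have $v=(K+1)q$. Let $N=2^q$, and split the variables into $K+1$ blocks of length $q$. For $j\in[K]$, block $j$ is the binary expansion of $\theta_j$. Each bit of $\theta_j$ is a disjunction of at most $N$ terms "$\theta_j\ge p$ and not $\theta_j\ge p+1$". So all these bits can be computed with $O(KqN)$ gates in depth $O(q)$.

Feed the bits into $N$ copies of $C$, one for each assignment to the last block, and combine the outputs by a balanced disjunction. The resulting comparison circuit has $O(Nm)$ wires and depth $O(m)$. It accepts some $\theta$ if and only if $C$ is satisfiable.

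Lemma 2 yields an instance with $n=O(Nm)$ and $B=O(m)$. We may assume $\varepsilon\le1$. The supposed algorithm then decides satisfiability in time $N^{K+1-\varepsilon}m^{O(1)}=2^{(1-\varepsilon/(K+1))v}m^{O(1)}$. ∎

The next theorem shows that no weaker assumption can give this lower bound for all $K$. It also links the two decompositions of [8].

**Theorem 2.** *The following statements are equivalent.*

1. *Circuit-SAT is improvable.*
2. *For some $\delta>0$, the robust counterpart with cardinality budgets of every polynomially solvable nominal problem can be solved in time $O^*(n^{(1-\delta)K})$.*
3. *For some fixed $K\ge1$ and $\varepsilon>0$, robust $s$-$t$-min-cut with $K$ unit budgets can be solved in time $n^{K+1-\varepsilon}B^{O(1)}$.*
4. *For some $\delta>0$, the robust counterpart with volume budgets of every polynomially solvable nominal problem can be solved in time $O^*(2^{(1-\delta)K})$.*
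5. *For some $\delta>0$, robust $s$-$t$-min-cut with volume budgets can be solved in time $O^*(2^{(1-\delta)K})$.*

*Proof.* Assume 1. Index the threshold vectors of Lemma 1 by $K\log_2n+O(1)$ bits. For given $\tau$, the test $F(\pi)\le\tau$ takes polynomial time, so we can construct a circuit of polynomial size that performs it on these bits. Binary search on $\tau$, followed by fixing the bits one at a time, finds an optimal $\pi$ with polynomially many satisfiability tests. This proves 2. The same argument for the $2^K$ nominal problems of [8, Theorem 1] proves 4.

Statement 2 implies 3 by choosing $K$ large, and 3 implies 1 by Theorem 1. Statement 5 is a special case of 4.

Finally, assume 5. A circuit with $v$ variables is a comparison circuit with $N=2$ and $K=v$. In the instance of Lemma 2, all nonzero deviations then equal $2W$. Unit budgets therefore define the same uncertainty set as volume budgets $\Gamma_j=2W$, and 1 follows. ∎

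In particular, an $n^{2-\varepsilon}B^{O(1)}$ algorithm for robust cuts with a single budget $\Gamma=1$ would lower the base 2 for every polynomially solvable nominal problem.

#### 2.2.2 The Shortest Path Problem

Shortest paths, like cuts, can be computed in almost linear time, so Lemma 1 again gives the exponent $K+1$. Here, however, the nominal problems can share their work. We use recursive compression, in the manner of Eppstein's offline algorithm for spanning trees [6].

**Theorem 3.** *For fixed $K\ge3$, the robust shortest path problem with unit budgets, directed or undirected, can be solved with $O(n^K\log n)$ arithmetic operations. If $\underline c=0$ and $K\ge4$, then $O(n^{K-1}\log n)$ operations suffice.*

*Proof.* Sort each region by increasing deviation, and let $R$ be a power of two with $n<R\le2n$. A vector $\theta\in\{0,\dots,R-1\}^K$ permits the first $\min\{\theta_j,|P_j|\}$ edges of each $P_j$. Its value is the nominal $s$-$t$ distance over permitted edges, plus the largest permitted deviation of each region. By (2), the least value is the robust optimum.

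Subdivide the set of all $\theta$ recursively, splitting each cube into $2^K$ cubes of half the side length. For a cube of side $\rho$, an edge is *fixed* if all vectors in the cube permit it, and *live* if some but not all do. There are fewer than $K\rho$ live edges. Their endpoints, together with $s$ and $t$, are the *terminals* of the cube. We store the distances between terminals over fixed edges. For the initial cube, no edge is fixed.

The terminals of a subcube are terminals of its parent. Its fixed edges are those of the parent, together with some live edges of the parent. So its distances are found by adding these edges to the parent's distance matrix and running the Floyd–Warshall algorithm, in $O(\rho^3)$ operations. Cubes of side 1 give the values of all vectors. There are $2^{iK}$ cubes at depth $i$, so the total work is
$$\sum_{i=0}^{\log_2R}O\big(2^{iK}(R/2^i)^3\big)=O(n^K\log n).$$

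Now let $\underline c=0$. If the lowest corner of a cube permits an $s$-$t$ path, it is optimal within the cube. If the highest corner permits none, the cube can be discarded. Both tests take $O(\rho^3)$ operations, and we subdivide only the remaining cubes. By monotonicity, each diagonal of cubes in direction $(1,\dots,1)$ contains at most one of them. Hence at most $K2^{i(K-1)}$ cubes are subdivided at depth $i$, which gives the second bound. ∎

For the lower bound we need paths that read a threshold many times and always obtain the same value.

**Lemma 3.** *Let $\varphi$ be a formula over $\wedge$ and $\vee$ with $m$ leaves of the form "$\theta_j\in A$", where $j\in[K]$ and $\emptyset\ne A\subseteq\{0,\dots,N-1\}$. One can construct a series-parallel shortest path instance with $K$ unit budgets, at most $Km^2N$ edges and data at most $mN$, whose robust optimum is at most $KmN$ if and only if some $\theta$ satisfies $\varphi$.*

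*Proof.* An edge with *label* $p$ has nominal cost $N-p$ and deviation $mp$. A *blank* consists of $K$ bundles of parallel edges in series. Bundle $j$ lies in $P_j$ and has one edge for each label $0,\dots,N-1$. A leaf "$\theta_j\in A$" is represented by a blank in which bundle $j$ keeps only the labels in $A$.

Consider two subformulas with $m_1$ and $m_2$ leaves. For their conjunction, join their graphs in series. For their disjunction, append $m_2$ blanks to the first graph and $m_1$ blanks to the second, and join the results in parallel. Since $m_1^2+m_2^2+m_1+m_2\le(m_1+m_2)^2$, we use at most $m^2$ blanks and leaves in total.

Every $s$-$t$ path contains exactly $m$ edges of each region. Let $p_{j1},\dots,p_{jm}$ be their labels in region $j$, and let $\theta_j$ be the largest. The robust value of the path is
$$KmN+\sum_{j\in[K]}\sum_{r\in[m]}(\theta_j-p_{jr}).$$
This is at most $KmN$ exactly when all labels in each region $j$ equal $\theta_j$. By induction on $\varphi$, such a path exists if and only if $\theta$ satisfies $\varphi$. ∎

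**Theorem 4.** *Fix $K\ge2$ and $\varepsilon>0$. Unless Formula-SAT is improvable, the robust shortest path problem with $K$ unit budgets cannot be solved in time $n^{K-\varepsilon}B^{O(1)}$, even on series-parallel graphs.*

*Proof.* Take a formula with $v=Kq$ variables and push all negations to the leaves. Let $N=2^q$, and identify the $j$-th block of $q$ variables with the bits of $\theta_j$. Each literal becomes a statement "$\theta_j\in A$". Assuming $\varepsilon\le1$, Lemma 3 and the supposed algorithm decide satisfiability in time $2^{(1-\varepsilon/K)v}m^{O(1)}$. ∎

Lemma 3 uses nominal costs to penalize a path that understates a threshold. If $\underline c=0$, an edge can only certify a lower bound on a threshold. We overcome this by giving up one region and checking each threshold against the others, digit by digit.

**Theorem 5.** *Fix $K\ge3$ and $\varepsilon>0$. Unless Formula-SAT is improvable, the robust shortest path problem with $K$ unit budgets and $\underline c=0$ cannot be solved in time $n^{K-1-\varepsilon}B^{O(1)}$ on acyclic directed graphs.*

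*Proof.* Take a formula with $v$ variables and $m$ leaves, with negations only at the leaves. Let $\lambda=\lceil\sqrt{v/(K-1)}\rceil$ and $b=K2^\lambda$. Write each threshold $\pi_j<b^\lambda$ in base $b$ with digits $\pi_{j1},\dots,\pi_{j\lambda}$, the most significant first. A position $h$ is *balanced* if $\sum_j\pi_{jh}=b-1$.

A *task* is a triple $(h,J,r)$ with position $h\in[\lambda]$, $J\subseteq[K]$ and $0\le r<b$. It is *true* if $\sum_{j\in J}\pi_{jh}\ge r$. We define a directed graph $G$ whose nodes are the sets of tasks with pairwise different positions. The arcs leaving a nonempty node act on its task $(h,J,r)$ of smallest position.

- If $J=\emptyset$ and $r=0$, a certain arc removes the task. If $J=\emptyset$ and $r>0$, there is no arc.
- If $J\ne\emptyset$, let $j=\min J$. For each digit string $a_1\dots a_h$ with $a_h\le r$, there is an arc in $P_j$ whose deviation has the $\lambda$ digits $a_1\dots a_h0\dots0$. It replaces the task by $(h,J\setminus\{j\},r-a_h)$ and adds the tasks $(i,[K]\setminus\{j\},b-1-a_i)$ for all $i<h$.

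Record $|J|+1$ at each position with a task, and 0 elsewhere. Read from position $\lambda$ downwards, this vector decreases lexicographically along every arc, so $G$ is acyclic. At most $(2^Kb+1)^{\lambda-h+1}$ nodes have smallest position $h$, and each has at most $b^h$ outgoing arcs. Hence $G$ has at most $\lambda2^{(K+1)\lambda}b^{\lambda+1}=2^{\lambda^2+O(\lambda)}$ arcs.

*Claim:* Suppose all positions smaller than $h_0$ are balanced, and let $Z$ be a node whose tasks have positions at most $h_0$. Then $\emptyset$ can be reached from $Z$ over available arcs if and only if all tasks in $Z$ are true.

*Proof of Claim:* Arcs never increase the largest position. Suppose all tasks of a nonempty node are true, and consider its task $(h,J,r)$ of smallest position. If $J=\emptyset$, then $r=0$ and the task can be removed. Otherwise choose $a_i=\pi_{ji}$ for $i<h$ and $a_h=\min\{r,\pi_{jh}\}$. This arc is available, and all tasks at its head are true. As $G$ is acyclic, we eventually reach $\emptyset$.

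Conversely, suppose all tasks at the head of an available arc are true. We show the same for its tail. This is clear for an arc that removes a task. For any other arc, the added tasks and the balance give $\pi_{ji}\le a_i$ for all $i<h$. Availability means that $a_1\dots a_h$ is lexicographically at most $\pi_{j1}\dots\pi_{jh}$. Together these force $a_i=\pi_{ji}$ for $i<h$, and $a_h\le\pi_{jh}$. Since $(h,J\setminus\{j\},r-a_h)$ is true, so is $(h,J,r)$. Working backwards from $\emptyset$ proves the claim. ⋄

For a task $z$, let $G(z)$ be a fresh copy of $G$ with source $\{z\}$ and sink $\emptyset$. Identify the variables of the formula with distinct bits among the $\lambda$ lowest bits of the digits $\pi_{jh}$, $j\in[K-1]$, $h\in[\lambda]$. A literal is then a disjunction of at most $b$ statements "$\pi_{jh}=a$". If all positions are balanced, such a statement is the conjunction of the tasks $(h,\{j\},a)$ and $(h,[K]\setminus\{j\},b-1-a)$.

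Represent each task $z$ by $G(z)$, conjunctions by series composition, and disjunctions by parallel composition. In front of the result, put $G(h,[K],b-1)$ for $h=1,\dots,\lambda$ in series. We show that the robust optimum is less than $b^\lambda$ if and only if the formula is satisfiable.

Given a satisfying assignment, encode it by digits $\pi_{jh}<2^\lambda$ for $j<K$, and choose $\pi_{Kh}$ to balance each position. Then $\sum_j\pi_j=b^\lambda-1$, and by the claim a path is available.

Conversely, suppose a path is available and $\sum_j\pi_j<b^\lambda$. If the positions before $h$ are balanced, the claim applied to $G(h,[K],b-1)$ gives $\sum_j\pi_{jh}\ge b-1$. A larger digit sum would imply $\sum_j\pi_j\ge b^\lambda$. By induction, all positions are balanced. The claim now shows that the encoded assignment satisfies the formula.

The instance has at most $2^{v/(K-1)+O(\sqrt v)}m$ arcs, and $B=O(v)$. The supposed algorithm would therefore make Formula-SAT improvable. ∎

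#### 2.2.3 The Representative Selection Problem

Here the items are partitioned into *parts* $T_1,\dots,T_L$, and exactly one item is chosen from each part. In the notation of [8], we always take $p_\ell=1$. For this problem, the exponent can be halved.

**Theorem 6.** *For fixed $K\ge3$, robust representative selection with unit budgets can be solved with $O(n^{K/2})$ arithmetic operations.*

*Proof.* Number the items of a part so that $\underline c_1\le\dots\le\underline c_r$, and let $\underline c_{r+1}$ exceed the robust value of every solution. In (2), we may take the cost of this part to be
$$\underline c_1+\sum_{i\in[r]}(\underline c_{i+1}-\underline c_i)\,\mathbb 1(\text{items }1,\dots,i\text{ are all unavailable}).$$
As a function of $\pi\in\mathbb R^K_{\ge0}$, each indicator describes an axis-parallel box. The term $\pi_j$, rounded down to zero or the next deviation in $P_j$, is a weighted sum of at most $|P_j|$ indicators of half-spaces.

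We thus seek a point in a given box that minimizes the total weight of the boxes containing it, among $O(n)$ weighted boxes. This is the weighted depth problem, which Chan [5] solves with $O(n^{K/2})$ operations in every fixed dimension $K\ge3$. ∎

### 2.3 Unbounded Number of Regions

From now on, $K$ is a parameter. Hardness statements refer to the question whether the optimum is at most a given number.

The *mixed differences* of a function $f$ on $\{0,\dots,H\}^2$ are $\Delta f(p,q)=f(p,q)-f(p-1,q)-f(p,q-1)+f(p-1,q-1)$. Telescoping gives
$$f(\alpha,\beta)=f(\alpha,H)+f(H,\beta)-f(H,H)+\sum_{p,q\in[H]}\Delta f(p,q)\,\mathbb 1(\alpha<p)\,\mathbb 1(\beta<q). \tag{3}$$

#### 2.3.1 Hardness Results

Case (i) of the next theorem is related to the reduction from clique to weighted depth in [2]. We need an extra balancing variable, because parts can only produce nonnegative mixed differences.

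**Theorem 7.** *Robust representative selection is W[1]-hard in the parameter $K$, even with polynomially bounded data, in each of the following cases:*

*(i) $|T_\ell|\le3$ for all $\ell$, with unit budgets;*

*(ii) $|T_\ell|=2$ for all $\ell$, with arbitrary budgets.*

*Proof.* We start from the clique problem, which is W[1]-complete in the parameter $k$ [7].

**Given:** A graph with nodes $0,\dots,N-1$, and $k\in\mathbb N$.

**Question:** Are there $k$ pairwise adjacent nodes?

Give node $u$ the number $a_u=2Nu^2+u$. For $u\ne w$, the difference $a_u-a_w$ determines $u-w$ by its residue modulo $2N$, and then also $u+w$. So it determines the pair $(u,w)$.

Let $A$ be the set of all $a_u$, and let $A'$ be the set of differences $a_u-a_w$ of adjacent nodes. Put $K=k+1$ and $H=k\max A$. On $\{0,\dots,H\}^K$, define
$$\Psi(\theta)=\Big(\sum_{j\in[K]}\theta_j-H\Big)^2+\sum_{j\in[k]}\mathbb 1(\theta_j\notin A)+\sum_{i<j\le k}\mathbb 1(\theta_i-\theta_j\notin A').$$
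Then $\min\Psi=0$ if and only if there is a clique of size $k$, since $\theta_K$ can make the square vanish whenever $\theta_1,\dots,\theta_k\in A$.

Using $2\theta_i\theta_j=\theta_i^2+\theta_j^2-(\theta_i-\theta_j)^2$, write $\Psi$ as a sum of univariate terms and terms $f_{ij}(\theta_i-\theta_j)$ for $i<j$. Each $f_{ij}(z)$ is $-z^2$ plus a function with values in $\{0,1\}$. Hence
$$\mu_{ij}(z):=2f_{ij}(z)-f_{ij}(z-1)-f_{ij}(z+1)\ge0 .$$
In both cases we first build parts that contribute $\sum_{i<j}f_{ij}$ up to univariate terms. The missing part of $\Psi$ then has the form $\sum_ju_j(\theta_j)$, where the $u_j$ take polynomially bounded integer values. For a sufficiently large, polynomially bounded integer $\Lambda$,
$$u_j(\theta_j)=\text{const}+\Lambda\theta_j+\sum_{p\in[H]}\nu_{jp}\mathbb 1(\theta_j<p),\qquad \nu_{jp}=\Lambda-u_j(p)+u_j(p-1)\ge0 .$$

(i) We use (2) with $\pi=\Lambda\theta$. For all $i<j$ and $p,q\in[H]$, create a part with three items. Two have nominal cost 0 and lie in $P_i$ and $P_j$, with deviations $\Lambda p$ and $\Lambda q$. The third is certain and costs $\mu_{ij}(p-q)$. This part contributes $\mu_{ij}(p-q)\mathbb 1(\theta_i<p)\mathbb 1(\theta_j<q)$. By (3), these contributions add up to $f_{ij}$, up to univariate terms.

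For all $j$ and $p$, add a part with an item in $P_j$ of nominal cost 0 and deviation $\Lambda p$, and a certain item of cost $\nu_{jp}$. Now (2) equals $\Psi(\theta)$ plus a known constant.

(ii) We use (1) with $\pi=\theta$ and $\Gamma_j=\Lambda$. On $\{-H,\dots,H\}$, the function $f_{ij}(z)$ is an affine function minus $\sum_{|r|<H}\mu_{ij}(r)[z-r]_+$. Create $\mu_{ij}(r)$ copies of a part with two items of deviation $H$. One lies in $P_i$ and has nominal cost $H+r$, and the other lies in $P_j$ and has nominal cost $H$. Each copy contributes
$$\min\{2H+r-\theta_i,\ 2H-\theta_j\}=2H-\theta_j-[\theta_i-\theta_j-r]_+ .$$

For all $j$ and $p$, add $\nu_{jp}$ copies of a part with an item in $P_j$ of nominal cost 0 and deviation $p$, and a certain item of cost 1. Each contributes $\mathbb 1(\theta_j<p)$. Now (1) equals $\Psi(\theta)$ plus a known constant. ∎

**Corollary 1.** *The robust spanning tree problem with unit budgets is W[1]-hard in the parameter $K$, even on series-parallel graphs.*

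*Proof.* As in [8], turn each part into a bundle of parallel edges and join the bundles in series. A spanning tree takes one edge from each bundle. ∎

Paths and cuts are hard for classes higher in the hierarchy $\mathrm{W[1]}\subseteq\mathrm{W[2]}\subseteq\dots\subseteq\mathrm{W[SAT]}\subseteq\mathrm{W[P]}$.

**Theorem 8.** *With unit budgets and parameter $K$, the robust shortest path problem on series-parallel graphs is W[SAT]-hard, and the robust $s$-$t$-min-cut problem is W[P]-complete.*

*Proof.* Deciding whether there is a satisfying assignment with exactly $k$ true variables is W[SAT]-complete for formulas and W[P]-complete for circuits [7]. Let the variables be $\xi_0,\dots,\xi_{N-1}$ with $N\ge2$, and set $K=k$. Replace $\xi_p$ by $\bigvee_j(\theta_j=p)$, and add the condition
$$\bigwedge_{i<j}\ \bigwedge_p\ (\theta_i\ne p\ \vee\ \theta_j\ne p).$$
For a formula, push the negations to the leaves and apply Lemma 3. For a circuit, express the equations by comparisons and apply Lemma 2.

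A problem lies in W[P] if it can be decided in polynomial time after guessing $O(K\log n)$ bits [7]. By Lemma 1, this applies to the robust counterpart of every polynomially solvable nominal problem. ∎

#### 2.3.2 An FPT Algorithm for Parts of Size Two

Unless FPT = W[1], the restrictions in the two cases of Theorem 7 cannot be combined.

**Theorem 9.** *Robust representative selection with $|T_\ell|\le2$ for all $\ell$ can be solved in time $O^*\big((6K)^{K^2+\Gamma}\big)$, where $\Gamma=\sum_j\Gamma_j$.*

*Proof.* We minimize (1) over $D^K$, where $D$ consists of 0 and all deviations. Write $c_u(\pi)=\underline c_u+[d_u-\pi_i]_+$ for $u\in P_i$. A part $\{u,w\}$ with $u\in P_i$, $w\in P_j$ and $i\ne j$ is a *link*. It contributes $\min\{c_u(\pi),c_w(\pi)\}$ to $F$, and all other terms of $F$ are univariate.

Fix an optimal $\pi^*$ as in Lemma 1. Call the link *exposed* if $d_u>\pi^*_i$ and $d_w>\pi^*_j$. One item of every link is selected, so at most $\Gamma$ links are exposed.

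The algorithm branches and *resolves* links. This means that it replaces the term of a link by one of the four functions
$$c_u(\pi),\qquad c_w(\pi),\qquad \min\{\underline c_u,c_w(\pi)\}+[d_u-\pi_i]_+,\qquad \min\{c_u(\pi),\underline c_w\}+[d_w-\pi_j]_+ .$$
Each is an upper bound on the original term and a sum of univariate terms. One of the first two is exact at $\pi^*$. The third is exact if $d_u\le\pi^*_i$, and the fourth if $d_w\le\pi^*_j$. So each node of the search tree carries a function $F'\ge F$. We call the node *good* if $F'(\pi^*)=F(\pi^*)$. Its *link graph* joins two regions if an unresolved link lies between them.

Suppose first that the link graph is bipartite. The term of a link equals $\sum_{r\ge1}\mathbb 1(c_u\ge r)\mathbb 1(c_w\ge r)$. This is a sum of products of nonincreasing functions, so its mixed differences on the ordered set $D^2$ are nonnegative. By (3), $F'$ is a sum of univariate terms and nonnegative multiples of $\mathbb 1(\pi_i<p)\mathbb 1(\pi_j<q)$.

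Introduce binary variables $\mathbb 1(\pi_i<p)$ for the regions on one side and $\mathbb 1(\pi_j\ge q)$ for those on the other. The univariate terms become linear. The products take the form $y(1-y')$, which is the cost of an arc in a directed cut. Arcs of infinite cost enforce monotonicity of the variables of each region. So one minimum cut minimizes $F'$; this is the layered construction used, for example, in [11].

Otherwise the link graph has an odd cycle, say on the regions $1,\dots,k$, where index $k+1$ means 1. For $p\in D$, consider the unresolved links $\{u,w\}$ with $u\in P_i$, $w\in P_{i+1}$ and $d_u>p$. Let $\phi_i(p)$ be the largest $d_w$ among them, and call one link that attains it the *witness* of $(i,p)$. If there is no such link, let $\phi_i(p)=0$. The pair $(i,p)$ is *useful* in two cases.

- (A) $\pi^*_i\ge p$ and $\pi^*_{i+1}\ge\phi_i(p)$. Every unresolved link between the two regions has $d_u\le p$ or $d_w\le\phi_i(p)$. Using the third or fourth replacement accordingly, we resolve all of them exactly at $\pi^*$.
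- (B) $\pi^*_i\le p$ and $\pi^*_{i+1}<\phi_i(p)$. Then the witness exists and is exposed. One of the first two replacements resolves it exactly at $\pi^*$.

*Claim:* Without knowing $\pi^*$, one can compute at most $2k$ pairs of which at least one is useful.

*Proof of Claim:* The *trajectory* of $p_1\in D$ consists of the pairs $(i,p_i)$, $i\in[k]$, where $p_{i+1}=\phi_i(p_i)$. Put $\Phi(p_1)=p_{k+1}$. If $(i,p_i)$ is not useful, then
$$\pi^*_i\ge p_i\ \Rightarrow\ \pi^*_{i+1}<p_{i+1},\qquad\quad \pi^*_i\le p_i\ \Rightarrow\ \pi^*_{i+1}\ge p_{i+1}.$$
Since $k$ is odd, a trajectory without useful pairs therefore satisfies
$$\pi^*_1\ge p_1\ \Rightarrow\ \pi^*_1<\Phi(p_1),\qquad\quad \pi^*_1\le p_1\ \Rightarrow\ \pi^*_1\ge\Phi(p_1). \tag{4}$$
Let $p$ be the least element of $D$ with $\Phi(p)\le p$. It exists because $\Phi$ maps $D$ to $D$. If $\pi^*_1\ge p$, the first implication in (4) fails for the trajectory of $p$. Otherwise $p$ has a predecessor $p'$ in $D$, and $\pi^*_1\le p'<\Phi(p')$. Then the second implication fails for the trajectory of $p'$. So one of these two trajectories contains a useful pair. ⋄

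For each of these pairs, create one child for (A) and, if there is a witness, two children for (B). A node thus has at most $6K$ children. A good node with a non-bipartite link graph has a good child that has lost an edge of the link graph or an exposed link. Hence a good node with a bipartite link graph occurs at depth at most $\binom K2+\Gamma$.

We explore the tree to this depth and minimize $F'$ at every node with a bipartite link graph. As $F'\ge F$ at all nodes, the best vector found minimizes $F$. ∎

## 3 Conclusions and Further Research

For cardinality budgets, the question of [8] is answered on the side of hardness: all polynomially solvable nominal problems have FPT robust counterparts if and only if FPT = W[P]. Constant-factor improvements of the base in $2^K$ and of the exponent in $n^K$, for all such problems, are both equivalent to improving Circuit-SAT. The problems that are NP-hard in [8] differ in how much they can save over the decomposition, as Table 1 shows.

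| Problem | Parameter $K$ | Exponent achieved | Optimal unless |
|---|---|---|---|
| $s$-$t$-min-cut | W[P]-complete | $K+1$ | Circuit-SAT is improvable |
| Shortest path | W[SAT]-hard | $K$ | Formula-SAT is improvable |
| Directed shortest path, $\underline c=0$ | – | $K-1$ | Formula-SAT is improvable |
| Spanning tree | W[1]-hard | $K+1$ (Lemma 1) | – |
| Repr. selection | W[1]-hard | $K/2$ | – |
| Repr. selection, parts of size $\le2$ | FPT | $O(1)$ | – |

*Table 1: Results for unit budgets. Exponents of $n$ refer to fixed $K\ge4$ and ignore factors $n^{o(1)}B^{O(1)}$. A dash means that no claim is made.*

The optimal exponents for spanning trees and representative selection remain open. The graph in Theorem 5 depends on the direction of its arcs, so that proof does not cover undirected paths with zero nominal costs. Finally, Theorems 3 and 6 use unit budgets, and we do not know whether their savings extend to arbitrary budgets.

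## References

[1] A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. STOC 2016.

[2] A. Backurs, N. Dikkala, C. Tzamos. Tight hardness results for maximum weight rectangles. ICALP 2016.

[3] D. Bertsimas, M. Sim. Robust discrete optimization and network flows. *Mathematical Programming* 98, 2003.

[4] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS 2023.

[5] T. M. Chan. Klee's measure problem made easy. FOCS 2013.

[6] D. Eppstein. Offline algorithms for dynamic minimum spanning tree problems. *Journal of Algorithms* 17, 1994.

[7] J. Flum, M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

[8] M. Goerigk, S. Lendl. Robust combinatorial optimization with locally budgeted uncertainty. arXiv:2008.12076, 2020.

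[9] N. Goldberg, D. Shabtay. A parametrized complexity view on robust scheduling with budgeted uncertainty. arXiv:2602.02748, 2026.

[10] L. M. Goldschlager, R. A. Shaw, J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science* 21, 1982.

[11] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 25, 2003.

[12] M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

[13] M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. SODA 2010.

[14] J.-C. Picard, H. D. Ratliff. Minimum cuts and related problems. *Networks* 5, 1975.

[15] M. Poss. Robust combinatorial optimization with knapsack uncertainty. *Discrete Optimization* 27, 2018.

[16] I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle* 17, 1975.
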